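# Counting the Samples and Experiments Needed for Local Nonlinearity Cancellation in Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much data is needed to certify a smooth static controller for an unknown discrete-time polynomial system with $n$ states, $m$ inputs, degree $d$, a constant input matrix and no prior bound on its coefficients. The nonlinearity cancellation method needs at least $S=\binom{n+d}{d}-1$ samples. For noise-free data, we find the exact worst-case number of samples needed to stabilize the origin locally and cancel the nonlinearity up to any given order. For stabilization alone it is $nd+m$. This saving requires restarting the system. If $n\ge2(d-1)$, then for almost every system, $r\le n(d-1)$ adaptively designed experiments certify no stabilizer with fewer than $S-n(r-1)$ samples, whereas $n(d-1)+1$ experiments certify one with $nd+1$ samples. For bounded disturbances, we determine how the best accuracy of the linearization depends on the number of samples.

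## I. Introduction

Direct data-driven control promises to learn a controller without learning the whole plant. For nonlinear systems the potential gain is large, because a library of candidate nonlinearities can have far more entries than the plant has states. This paper measures that gain for polynomial systems and determines which experiments achieve it.

Our starting point is the method of De Persis, Rotulo and Tesi [1]. It uses a semi-definite program (SDP) to stabilize the linear part of the dynamics and to cancel, or minimize, the nonlinear part. Its authors observe that the program needs at least as many samples as the library has entries, say $S$, and that its rank requirement is weaker than the one for identification. The difference is only $m$ samples, however, and the guarantee is local unless the cancellation is exact. We ask whether a local guarantee really costs $S$ samples.

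*Related literature.* For linear systems, data-based stabilization is developed in [2], and the datasets that permit it are characterized in [3]. One adaptively designed trajectory with $n+m$ samples identifies a controllable linear system [4], so restarts cannot shorten identification. The noise tolerance of the shortest linear experiments is studied in [5].

For nonlinear libraries, the results known to us aim at full rank of the data, by input design [6] or by genericity [7], [8]. Local designs can avoid this requirement by assuming a bound on the nonlinear remainder [2], [9]. No such bound is assumed here, except in part of Section V.

We borrow several tools. Theorem 1 adapts the argument of [3]. Multiplication by a linear form that vanishes at no sample point is a standard device in the study of Waring ranks [10], [11]. The bound on the number of experiments uses Terracini's tangent-space argument and the Alexander–Hirschowitz theorem [12], [13]. Optimal numerical differentiation at Chebyshev nodes is classical [14].

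*Contribution.* We first show that a truncated version of the SDP of [1] is necessary and sufficient for certifying, from noise-free data, local stability with cancellation up to order $k$. The worst-case number of samples needed for this task is exactly
$$
\binom{n+k}{k}-1+(d-k)\binom{n+k-1}{k}+m .
$$
For fixed $k$, this is linear in the degree $d$ of the library.

We then show that a single trajectory needs at least $S$ samples even for $k=1$, however its inputs are chosen. This holds for almost every plant, and for almost every exactly cancellable plant with a given controllable linear part. For $k<d$ and $n\ge(k+1)(d-1)$, we find the exact number of experiments at which short informative datasets become possible for almost every plant.

Finally, under bounded disturbances and with states in a fixed cube, we show that $nd$ samples determine the linear part of the drift as accurately as any larger dataset.

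*Outline.* Section II states the problem. Section III counts samples and Section IV counts experiments. Section V treats disturbances, and Section VI discusses the limits of the results.

*Notation.* A *form* is a homogeneous polynomial on $\mathbb R^n$. The forms of degree $j$ make up a space of dimension $N_j:=\binom{n+j-1}{j}$. The space $\mathcal P_j$ of real polynomials of degree at most $j$ that vanish at the origin has dimension $S_j:=N_1+\dots+N_j$. The standard basis vectors are $e_i$. "Almost every" refers to Lebesgue measure.

## II. Framework

Fix $n,m\ge1$ and $d\ge2$, and let $S:=S_d$. We consider the plant
$$
x^+=AZ(x)+Bu,\qquad Z(x)=\begin{bmatrix}x\\ Q(x)\end{bmatrix}, \tag{1}
$$
where $Z$ lists all monomials of degree $1,\dots,d$ in order of increasing degree. The matrices $A\in\mathbb R^{n\times S}$ and $B\in\mathbb R^{n\times m}$ are unknown. We write $\overline A$ for the first $n$ columns of $A$.

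A dataset consists of $T$ *samples* $(x(t),u(t),x^+(t))$, $t=0,\dots,T-1$, that satisfy (1). The matrices $U_0,Z_0,Q_0,X_1$ have columns $u(t)$, $Z(x(t))$, $Q(x(t))$, $x^+(t)$, respectively. A plant $(A',B')$ is *consistent* with the data if $X_1=A'Z_0+B'U_0$.

The data are collected by a *strategy*. At each step it chooses $u(t)$, and it either continues the current *experiment*, so that $x(t)=x^+(t-1)$, or starts a new experiment from a state of its choice. These choices are arbitrary Borel functions of the earlier samples.

**Definition 1.** Let $1\le k\le d$. A smooth feedback $u=\kappa(x)$ with $\kappa(0)=0$ is an *order-$k$ stabilizer* of a plant if the closed loop is
$$
x^+=Mx+O(|x|^{k+1})
$$
with $M$ Schur. The data *certify* $\kappa$ if it is an order-$k$ stabilizer of every consistent plant. $\square$

Order $1$ is local exponential stabilization. Order $d$, with $\kappa=KZ$, is the exact cancellation of [1].

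## III. Cancellation up to a given order

### A. A data-based characterization

Let $E_k$ consist of the first $S_k$ columns of $I_S$, so that $E_k^\top Z(x)$ lists the monomials of degree at most $k$.

**Theorem 1.** The data certify some order-$k$ stabilizer if and only if the following SDP is feasible in $P_1=P_1^\top\in\mathbb R^{n\times n}$, $Y_1\in\mathbb R^{T\times n}$ and $G_2\in\mathbb R^{T\times(S_k-n)}$:
$$
Z_0\begin{bmatrix}Y_1&G_2\end{bmatrix}=E_k\begin{bmatrix}P_1&0\\0&I\end{bmatrix},\quad
\begin{bmatrix}P_1&(X_1Y_1)^\top\\X_1Y_1&P_1\end{bmatrix}\succ0,\quad X_1G_2=0. \tag{2}
$$
In this case they certify $u=KE_k^\top Z(x)$ with $K=U_0[\,Y_1P_1^{-1}\ \ G_2\,]$. $\square$

*Proof.* Suppose (2) holds and put $G=[\,Y_1P_1^{-1}\ \ G_2\,]$. For every consistent plant, the closed-loop coefficients of degree at most $k$ are
$$
A'E_k+B'K=(A'Z_0+B'U_0)G=X_1G=[\,M\ \ 0\,],
$$
where $M=X_1Y_1P_1^{-1}$. The matrix inequality says that $M$ is Schur.

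Conversely, let $\kappa$ be certified, and let $KE_k^\top Z$ be its Taylor polynomial of degree $k$. Then $AE_k+BK=[\,M\ \ 0\,]$ with $M$ Schur.

Take row vectors $a,b$ with $aZ_0+bU_0=0$, and write $aE_k+bK=[\,c_1\ \ c_2\,]$ with $c_1\in\mathbb R^{1\times n}$. For every $v\in\mathbb R^n$, the plant $(A+va,B+vb)$ is consistent, and its closed-loop coefficients are $[\,M+vc_1\ \ vc_2\,]$. Hence $c_2=0$. Since Schur matrices have bounded trace, also $c_1=0$. As this holds for all such $(a,b)$, there is $G=[\,G_1\ \ G_2\,]$ with
$$
Z_0G=E_k,\qquad U_0G=K. \tag{3}
$$
Then $X_1G=[\,M\ \ 0\,]$. Choose $P_1\succ0$ with $MP_1M^\top\prec P_1$, and set $Y_1=G_1P_1$. $\blacksquare$

For $k=d$, (2) is the program of [1, Theorem 1]. For $k<d$, it does not force $Z_0$ to have full row rank. The following property takes the place of that condition.

**Definition 2.** A finite set $\mathcal X\subset\mathbb R^n$ is *$k$-rich* if every $p\in\mathcal P_d$ that vanishes on $\mathcal X$ has no terms of degree at most $k$. A dataset is $k$-rich if its states $x(0),\dots,x(T-1)$ form a $k$-rich set. $\square$

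A dataset is $k$-rich exactly when $aZ_0=0$ implies $aE_k=0$, that is, when $Z_0G=E_k$ is solvable. Thus $k$-richness is necessary for certifying an order-$k$ stabilizer.

### B. The number of samples

Define
$$
\tau_k:=\sum_{j=1}^dN_{\min(j,k)}=S_k+(d-k)N_k .
$$
In particular, $\tau_1=nd$ and $\tau_d=S$.

Call $v_1,\dots,v_{N_k}\in\mathbb R^n$ *admissible* if, for each $1\le j\le k$, no nonzero form of degree $j$ vanishes at all of $v_1,\dots,v_{N_j}$. Almost every tuple is admissible. Let $j(i)$ be the least $j\ge1$ with $i\le N_j$.

**Lemma 1.**

(i) Every $k$-rich dataset has $\operatorname{rank}Z_0\ge\tau_k$.

(ii) Given admissible vectors, take $d-j(i)+1$ distinct nonzero multiples of each $v_i$. These $\tau_k$ points form a $k$-rich set. $\square$

*Proof.* (i) Choose a linear form $\ell$ that vanishes at none of the nonzero sample states. Consider
$$
p=a+\ell h_1+\dots+\ell^{d-k}h_{d-k}, \tag{4}
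$$
where $a\in\mathcal P_k$ and the $h_i$ are forms of degree $k$. The parameters $(a,h_1,\dots,h_{d-k})$ range over a space of dimension $\tau_k$. It suffices to show that they are all zero if $p$ vanishes at the sample states.

Richness gives $a=0$. Suppose that $h_i$ is the first nonzero form. Then
$$
p/\ell^i=h_i+\ell h_{i+1}+\cdots
$$
belongs to $\mathcal P_d$, vanishes at every sample state, and has a nonzero part of degree $k$. This contradicts richness.

(ii) The vector $v_i$ receives one point for each $j\in\{1,\dots,d\}$ with $i\le N_{\min(j,k)}$, so there are $\tau_k$ points in all. Let $p\in\mathcal P_d$ vanish at them. Suppose inductively that $p$ has no terms of degree below $j$, where $j\le k$.

For $i\le N_j$, the polynomial $s\mapsto p(sv_i)/s^j$ has degree at most $d-j$ and at least $d-j+1$ zeros. It is therefore zero. The part of $p$ of degree $j$ thus vanishes at $v_1,\dots,v_{N_j}$, and is zero by admissibility. $\blacksquare$

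**Theorem 2.** Let $1\le k\le d$.

(i) No dataset with fewer than $\tau_k$ samples certifies an order-$k$ stabilizer.

(ii) There is a fixed list of $\tau_k+m$ one-step experiments whose data certify an order-$k$ stabilizer whenever the plant has one.

(iii) Every strategy with fewer than $\tau_k+m$ samples fails to do so for some plant that has an order-$k$ stabilizer. $\square$

*Proof.* Part (i) follows from Theorem 1 and Lemma 1(i).

For (ii), apply $u=0$ at the points of Lemma 1(ii), and apply $u=e_1,\dots,e_m$ at the origin. Then (3) is solvable for every $K$. All consistent plants therefore have the same matrix $A'E_k+B'K=X_1G$, so every order-$k$ stabilizer of the plant is certified.

For (iii), run a strategy of length $T$ on the unstabilizable plant $\Pi_0$ given by $x^+=2x_1e_1$. Let $t_*\in\{0,\dots,T\}$ be the largest integer such that the first $t_*$ samples satisfy some relation $aZ(x)+bu=0$ with $b\ne0$. The plant
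$$
\Pi_1:\quad x^+=e_1\big(2x_1+aZ(x)+bu\big)
$$
can be reduced to $x^+=0$ by polynomial feedback. The strategy produces the same first $t_*$ samples on $\Pi_1$ as on $\Pi_0$.

If $t_*=T$, the data from $\Pi_1$ are consistent with $\Pi_0$ and certify nothing. If $t_*<T$, the next state and input also agree for the two plants. By maximality of $t_*$, the data from $\Pi_1$ satisfy no relation with $b\ne0$. Hence $T\ge\operatorname{rank}Z_0+m$, and certification requires $T\ge\tau_k+m$. $\blacksquare$

**Example 1.** Consider the plant of [1, Example 4],
$$
x_1^+=x_2+x_1^3+u,\qquad x_2^+=0.5x_1+0.2x_2^2,
$$
for which the cubic library has $S=9$ entries. Every scalar cubic with $p(0)=0$ satisfies
$$
p'(0)=-\tfrac13p(1)+2p(\tfrac12)-\tfrac23p(-\tfrac12).
$$
Take three such samples on each axis and one input sample at the origin. These seven samples certify $u=-x_2$ at order $1$, although they contain no information about the mixed monomials. $\blacksquare$

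## IV. The number of experiments

The design of Theorem 2 restarts the plant before every sample. Along a trajectory, the next state is determined by dynamics that have not yet been learned, so the experimenter cannot place it exactly. We now show that this loss of placement removes almost all of the saving.

### A. A single experiment

We begin with plants whose nonlinearity can be cancelled exactly:
$$
x^+=\overline Ax+B\big(\Theta Q(x)+u\big),\qquad \Theta\in\mathbb R^{m\times(S-n)}. \tag{5}
$$
The following lemma is proved in Appendix A.

**Lemma 2.** Let $(\overline A,B)$ be controllable and $x(0)\ne0$. For some input sequence, the trajectory of $x^+=\overline Ax+Bv$ makes $Q(x(0)),\dots,Q(x(S-n-1))$ linearly independent. $\square$

**Theorem 3.** Fix a controllable pair $(\overline A,B)$ and a strategy that uses one experiment with $T<S$ samples. For almost every $\Theta$, the data from (5) are not $1$-rich, and hence certify no stabilizer of any order. $\square$

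*Proof.* As long as the state is zero, its successor does not depend on $\Theta$, and the corresponding column of $Z_0$ is zero. After discarding these initial samples, we may assume that $x(0)$ is a fixed nonzero vector.

Give $\Theta$ independent standard Gaussian entries, and put $v(t)=\Theta Q(x(t))+u(t)$. The samples before time $t$ reveal only the action of $\Theta$ on the span of $Q(x(0)),\dots,Q(x(t-1))$. If $Q(x(t))$ lies outside this span, then $v(t)$ has a density conditionally on those samples.

For $t<S-n$, Lemma 2 shows that $Q(x(0)),\dots,Q(x(t))$ are dependent only when $(v(0),\dots,v(t-1))$ lies in a proper algebraic subset. By induction on $t$, they are almost surely independent. Therefore $\operatorname{rank}Q_0=\min(T,S-n)$ almost surely.

A solution of $Z_0G=E_1$ has rank $n$ and satisfies $Q_0G=0$. Its existence would give $T\ge\operatorname{rank}Q_0+n$, and hence $T\ge S$. $\blacksquare$

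### B. A sharp threshold

We return to general plants (1) and allow several experiments. For $k<d$, let
$$
\rho_k:=\tau_k-N_k=S_k+(d-k-1)N_k .
$$
In particular, $\rho_1=n(d-1)$.

Each experiment supplies at most one chosen state that brings new information, followed by generic states. The difficulty is that later restarts can be tailored to the generic states already seen. Let $\Sigma_{g,c}\subset(\mathbb R^n)^g$ be the set of $g$-tuples of points that can be completed to a $k$-rich set by adding at most $c$ points. The next lemma is proved in Appendix B.

**Lemma 3.** Let $1\le k<d$, $g\ge1$ and $0\le c<\rho_k$. Suppose that $\Sigma_{g,c}$ has positive measure.

(i) If $k=d-1$, then $g+c\ge S$.

(ii) If $(n+1)c\le nN_{k+1}$, then $g+(n+1)c\ge S$. $\square$

**Theorem 4.** Let $1\le k<d$.

(i) Suppose $n\ge(k+1)(d-1)$. Fix a strategy that uses at most $r\le\rho_k$ experiments and
$$
T<S-n(r-1) \tag{6}
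$$
samples. For almost every $(A,B)$, its data are not $k$-rich, and hence certify no order-$k$ stabilizer. The restriction on $n$ can be dropped if $r=1$ or $k=d-1$. If $k=d-1$, (6) can also be relaxed to $T<S$.

(ii) There is a strategy with $\rho_k+1$ experiments and $\tau_k+1$ samples whose data are $k$-rich for almost every $(A,B)$. For almost every plant, these data certify an order-$1$ stabilizer, and after $m-1$ further one-step experiments they certify an order-$k$ stabilizer if one exists. $\square$

*Proof.* Give $[\,A\ \ B\,]$ independent standard Gaussian entries. Call sample $t$ *new* if the vector $(Z(x(t)),u(t))$ is not in the span of its predecessors. As in Theorem 3, the successor $x^+(t)$ of a new sample has a density conditionally on the earlier samples. Call sample $t$ *free* if it continues an experiment and sample $t-1$ is new. We use two consequences.

(a) For any fixed set of indices, on the event that all of them are free, the joint law of their states is absolutely continuous.

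(b) A free sample with $t<S$ is almost surely new. Indeed, the earlier vectors $Z(x(s))$ span a proper subspace of $\mathbb R^S$, whose preimage under $Z$ has measure zero.

(i) By (b), each experiment almost surely contains at most one sample that is new but not free. Samples that are not new can be discarded without changing the column space of $Z_0$. If no sample is new, then $Z_0=0$ and there is nothing to prove.

The first new sample is not free. Its state $x_*$ is not random, because all earlier samples are zero. If $x_*=0$, we replace it by $e_1$, which cannot destroy richness.

Let $g-1$ be the number of free samples. Let $c\le r-1$ be the number of new samples, other than the first, that are not free. Then $g+c\le T$. If the data are $k$-rich, the tuple formed by $x_*$ and the free states belongs to $\Sigma_{g,c}$.

We have $c<\rho_k\le(d-1)N_k$ and $N_{k+1}=N_k(n+k)/(k+1)$. The restriction on $n$ therefore gives $(n+1)c\le nN_{k+1}$, an inequality that is trivial when $r=1$. Moreover, (6) gives $g+(n+1)c<S$. By Lemma 3(ii), $\Sigma_{g,c}$ has measure zero. When $k=d-1$ and $T<S$, Lemma 3(i) gives the same conclusion.

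The set $\Sigma_{g,c}$ is invariant under invertible linear maps of $\mathbb R^n$, and these act transitively on nonzero vectors. By Fubini's theorem, its slice with first point $x_*$ thus has measure zero. (For $g=1$ the slice is empty.) Now apply (a) to each of the finitely many possible sets of free indices and values of $c$.

(ii) Start at the origin, apply $u=e_1$, and then apply $u=0$ for $N_k$ further steps. By (a) and (b), the vectors $v_i=x(i)$, $i=1,\dots,N_k$, are almost surely admissible. They supply $N_k$ of the points in Lemma 1(ii). Obtain the other $\rho_k$ points from one-step experiments with $u=0$. The data are then $k$-rich.

Equation (3) is now solvable for every $K$ that uses only the first input. Since $(\overline A,Be_1)$ is almost surely controllable, the data certify a linear stabilizer. Applying $e_2,\dots,e_m$ at the origin completes the design of Theorem 2(ii). $\blacksquare$

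For fixed $d$ and large $n$, at most $\rho_k$ experiments thus require $(1-O(1/n))S$ samples, which is of order $n^d$. With one more experiment, order $n^k$ samples give $k$-rich data.

**Example 2.** Let $n=20$, $d=4$ and $k=1$. For almost every plant, the number of samples needed to certify a stabilizer is bounded as follows.

| Experiments | Samples |
|---|---|
| $1$ | at least $10\,625$ |
| at most $60$ | at least $9\,445$ |
| $61$ | $81$ suffice |

$\blacksquare$

## V. Robustness to disturbances

We next ask whether the short design for $k=1$ is fragile, and whether the count $nd$ remains meaningful when the coefficients are known to be bounded.

Suppose that each component of (1) is affected by an additive disturbance of magnitude at most $\delta$. Suppose also that the nonlinear coefficients are known to have magnitude at most $L\in(0,\infty]$. For a finite set $\mathcal X\subset[-1,1]^n$, define
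$$
\varepsilon(\mathcal X):=\sup_p\ \max_i|\partial_ip(0)| ,
$$
where $p$ ranges over the polynomials in $\mathcal P_d$ that satisfy $|p|\le\delta$ on $\mathcal X$ and whose nonlinear coefficients are bounded by $L$.

This is the worst-case half-width of the uncertainty in an entry of $\overline A$ after sampling $\mathcal X$ with zero input. Indeed, corresponding components of two consistent drifts differ by $2p$ for such a $p$. Conversely, the drifts $\overline Ax\pm e_1p(x)$ can produce identical data. Let $\varepsilon_T$ be the infimum of $\varepsilon(\mathcal X)$ over sets of at most $T$ points.

**Theorem 5.** Let $j=\lfloor T/n\rfloor$, and let $d'$ be the largest odd integer not exceeding $d$.

(i) If $L=\infty$, then $\varepsilon_T=\infty$ for $j<d$, and $\varepsilon_T=d'\delta$ for $j\ge d$.

(ii) If $L=1$, $0<\delta\le1$ and $1\le j<d$, then
$$
C^{-1}\delta^{j/(j+1)}\le\varepsilon_T\le C\,\delta^{j/(j+1)},
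$$
where $C$ depends only on $n$ and $d$. $\square$

*Proof.* (i) The case $j<d$ follows from Lemma 1(i). For any $\mathcal X$, the polynomial $p=\delta\,\mathsf T_{d'}(x_1)$, where $\mathsf T_{d'}$ is the Chebyshev polynomial, gives $\varepsilon(\mathcal X)\ge d'\delta$.

For the upper bound, let $s_i=\cos(i\pi/d')$, $i=0,\dots,d'$. These nodes are nonzero and symmetric about the origin, so $\psi(s)=\prod_i(s-s_i)$ is even. Lagrange interpolation gives
$$
q'(0)=\sum_i\omega_iq(s_i),\qquad \omega_i=-\frac{\psi(0)}{s_i^2\,\psi'(s_i)}, \tag{7}
$$
whenever $\deg q\le d'$. Opposite nodes have opposite weights, so (7) also holds in degree $d'+1$. The weights alternate in sign, so taking $q=\mathsf T_{d'}$ gives $\sum_i|\omega_i|=d'$.

If $d$ is even, (7) uses $d$ nodes. If $d$ is odd and $q(0)=0$, apply (7) to $(1+s)q(s)$. This removes the node $-1$, and $\sum_i|\omega_i|(1+s_i)=d'$ by symmetry. In both cases, $d$ nodes on each coordinate axis give $\varepsilon(\mathcal X)\le d'\delta$.

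(ii) Put $\sigma=\delta^{1/(j+1)}$. For the upper bound, sample each axis at $\sigma/j,2\sigma/j,\dots,\sigma$. At these points, the terms of $p$ of degree above $j$ contribute at most $d\delta$. Interpolating the remaining terms gives $|\partial_ip(0)|\le C\delta/\sigma$.

For the lower bound, let $\mathcal X$ have fewer than $n(j+1)$ points. A union bound on the unit sphere gives a linear form $\ell$ of norm one such that $|\ell(x)|\ge\gamma|x|$ on $\mathcal X$, where $\gamma\in(0,1]$ depends only on $n$ and $d$. By counting dimensions, there are linear forms $h_0,\dots,h_j$, not all zero, with
$$
\sum_{i=0}^j\ell^ih_i=0\quad\text{on }\mathcal X. \tag{8}
$$
Let $i_*$ maximize $\|h_i\|\sigma^i$, and normalize so that $\|h_{i_*}\|=\sigma^j$. Then $\|h_i\|\le\sigma^{j+i_*-i}$ for all $i$. Set
$$
p=\sum_{i\ge i_*}\ell^{\,i-i_*}h_i\in\mathcal P_d .
$$
The gradient of $p$ at the origin has norm $\sigma^j$, and its coefficients are bounded in terms of $n$ and $d$.

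If $x\in\mathcal X$ and $|x|\le\sigma$, each summand of $p(x)$ has magnitude at most $\sigma^{j+1}=\delta$. If $x\in\mathcal X$ and $|x|>\sigma$, then (8) gives
$$
|p(x)|\le\sum_{i<i_*}(\gamma|x|)^{i-i_*}\sigma^{j+i_*-i}|x|\le j\gamma^{-j}\delta .
$$
Dividing $p$ by a constant that depends only on $n$ and $d$ completes the proof. $\blacksquare$

Without a prior bound, $nd$ samples therefore achieve the best worst-case accuracy available from any number of samples. With a prior bound and $n\le T<nd$, the noise exponent improves only when a further block of $n$ samples is completed.

## VI. Discussion

### A. Regions of attraction

A certified controller stabilizes every consistent plant, but the region of attraction may depend on the plant. The estimates in [1] provide a common region. For that purpose, the rank condition of [1] cannot be avoided.

**Proposition 1.** Suppose $\operatorname{rank}Z_0<S$. For every static feedback and every neighborhood of the origin, some consistent plant has a nonzero closed-loop equilibrium in that neighborhood. $\square$

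*Proof.* Take a nonzero $p\in\mathcal P_d$ that vanishes at the sample states, and a point $\bar x$ of the neighborhood with $p(\bar x)\ne0$. Adding $vp(x)$ to the drift preserves consistency. Choose $v$ so that $AZ(\bar x)+B\kappa(\bar x)+vp(\bar x)=\bar x$. $\blacksquare$

### B. Scope of the threshold

Theorems 3 and 4 concern exact certificates with no bound on the coefficients. They make no claim about designs that use such a bound. The restriction on $n$ in Theorem 4 enters only through Lemma 3(ii). We do not know whether it can be removed when $k\le d-2$.

## VII. Conclusions

For polynomial plants and noise-free data, local stabilization with cancellation up to order $k$ takes exactly $\tau_k+m$ samples in the worst case. This can be far less than identification requires. For almost every plant, a single trajectory still needs at least $S$ samples. When $k<d$ and $n\ge(k+1)(d-1)$, short $k$-rich datasets first become available with $\rho_k+1$ experiments. Extending these counts to structured or non-polynomial libraries remains open.

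## Appendix

### A. Proof of Lemma 2

By Heymann's lemma [15] and the controllable canonical form, there are linear coordinates in which we can realize every trajectory of the form
$$
x(t)=(w_t,w_{t-1},\dots,w_{t-n+1}),
$$
with $w_1,w_2,\dots$ arbitrary. The change of coordinates preserves the space $\mathcal Q$ spanned by the entries of $Q$. Put $D=\dim\mathcal Q=S-n$.

*Step 1: zero initial state.* Let $V\subset\mathcal Q$ be a subspace of dimension $\nu\ge D-1$ that does not vanish identically on the first coordinate axis. We claim that for some trajectory from $x(0)=0$, the evaluations at $x(1),\dots,x(\nu)$ are linearly independent on $V$.

Let $\Lambda=d+1$, and give the variable $x_i$ the weight $\Lambda^{i-1}$. Distinct monomials of degree at most $d$ have distinct weights. Such a monomial involves only $x_1,\dots,x_t$ exactly when its weight is below $\Lambda^t$. Choose a basis $p_1,\dots,p_\nu$ of $V$ whose lowest monomials have weights $\mu_1<\dots<\mu_\nu$.

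For $t<n$, the restriction of $V$ to the span of $e_1,\dots,e_t$ has dimension at least $t$. For $t=1$ this is assumed, and for $t\ge2$ the dimension is at least $\binom{t+1}{2}-1$. Since every $p_i$ with $\mu_i\ge\Lambda^t$ restricts to zero, we get $\mu_t<\Lambda^t$. For $t\ge n$ this inequality is automatic.

Set $w_t=\eta^{\Lambda^{-t}}$ for $t\ge1$, and let $\eta\downarrow0$. Then
$$
p_i(x(t))=O\big(\eta^{\Lambda^{-t}\mu_i}\big).
$$
For $i=t$ this order is exact, because the lowest monomial of $p_t$ involves only nonzero coordinates of $x(t)$. By the rearrangement inequality, the identity is the unique permutation $\pi$ minimizing $\sum_t\Lambda^{-t}\mu_{\pi(t)}$. The diagonal term therefore dominates $\det[p_i(x(t))]$, which proves the claim.

*Step 2: the given initial state.* Denote it by $\xi\ne0$. If $\xi$ lies on the first axis, apply Step 1 to $V=\mathcal Q$, rescale the trajectory so that $x(1)=\xi$, and shift time by one.

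Otherwise, consider
$$
\Delta(\xi,w)=\det[\,Q(x(0))\ \cdots\ Q(x(D-1))\,],
$$
which is a homogeneous polynomial in $(\xi,w)$. Let $V$ be the hyperplane of polynomials in $\mathcal Q$ whose quadratic part vanishes at $\xi$. It contains a quadratic form that is nonzero at $e_1$.

The limit of $s^{-2}\Delta(s\xi,w)$ as $s\to0$ is nonzero exactly when the evaluations at $x(1),\dots,x(D-1)$, along the trajectory from zero, are independent on $V$. Step 1 provides such a $w$. Hence $\Delta(s\xi,w)\ne0$ for small $s\ne0$, and homogeneity gives $\Delta(\xi,w/s)\ne0$. $\blacksquare$

### B. Proof of Lemma 3

We use the Alexander–Hirschowitz theorem [12], [13] in the following form. Let $d\ge3$, and take $g$ general points. The polynomials of degree at most $d$ that vanish at these points together with their gradients form a space of dimension $\max\{0,S+1-(n+1)g\}$. The only exceptions are
$$
(n,d,g)=(2,4,5),\ (3,4,9),\ (4,4,14),\ (4,3,7),
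$$
where the formula gives $0$ and the dimension is $1$.

If this space is nonzero, translate the points so that one of its members does not vanish at the origin. Its intersection with $\mathcal P_d$ then has dimension $\max\{0,S-(n+1)g\}$, even in the exceptional cases. Maximal rank is a Zariski-open condition. Thus, for almost every real tuple $y=(y_1,\dots,y_g)$,
$$
\dim\operatorname{span}\{Z(y_i),\,\partial_lZ(y_i):\ i\le g,\ l\le n\}=\min\{(n+1)g,\,S\}. \tag{9}
$$

It suffices to prove the lemma for the least $g\ge1$ such that $\Sigma_{g,c}$ has positive measure.

*Step 1: $g>N_{k+1}$.* Suppose otherwise. For almost every $y$, forms of degree $k+1$ then interpolate arbitrary values at $y_1,\dots,y_g$. Fix such a $y\in\Sigma_{g,c}$, and a completion $z_1,\dots,z_c$.

There is a linear map $a\mapsto\tilde a$ on $\mathcal P_k$ such that $\tilde a-a$ is a form of degree $k+1$ and $\tilde a$ vanishes at every $y_i$. Choose a linear form $\ell$ that vanishes at no nonzero $z_j$. In place of (4), consider
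$$
\tilde a+\ell\tilde h_1+\dots+\ell^{d-k-1}\tilde h_{d-k-1}\in\mathcal P_d ,
$$
where the $h_i$ are forms of degree $k$. This family has $\rho_k>c$ parameters, so some nonzero choice of them gives a polynomial that vanishes at every $z_j$. It also vanishes at every $y_i$, so richness gives $a=0$.

Let $h_i$ be the first nonzero form. Then $\tilde h_i+\ell\tilde h_{i+1}+\cdots$ vanishes at all $g+c$ points and has a nonzero part of degree $k$. This contradicts richness.

*Step 2: the case $k=d-1$.* Now $g>N_d$. For almost every $y$, the vectors $Z(y_i)$ project onto a spanning set of the coordinates of degree $d$. After a $k$-rich completion, the span of the vectors $Z(y_i),Z(z_j)$ also contains the columns of $E_{d-1}$. It is therefore $\mathbb R^S$, so $g+c\ge S$. This proves (i), and also (ii) when $k=d-1$.

*Step 3: the case $k\le d-2$.* Here $d\ge3$. The set $\Sigma_{g,c}$ is semialgebraic and has positive measure, so it contains an open set. Semialgebraic relations admit semialgebraic selections, and these are $C^1$ outside a set of lower dimension [16]. On a smaller open set, we can thus choose points $z_j$ and row vectors $\alpha_i,\beta_j$, all $C^1$ functions of $y$, such that
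$$
E_k=\sum_{i=1}^gZ(y_i)\alpha_i+\sum_{j=1}^cZ(z_j)\beta_j . \tag{10}
$$

If $\alpha_i(y)=0$, deleting $y_i$ leaves a tuple in $\Sigma_{g-1,c}$, which has measure zero by minimality. We can therefore fix $y$ at which (9) holds and every $\alpha_i$ is nonzero.

Let $W$ be the span of all the vectors $Z(y_i)$, $Z(z_j)$ and $\partial_lZ(z_j)$. Then $\dim W\le g+(n+1)c$. Differentiate (10) with respect to the $l$-th coordinate of $y_i$. Every resulting term other than $\partial_lZ(y_i)\alpha_i$ has its columns in $W$. Since $\alpha_i\ne0$, it follows that $\partial_lZ(y_i)\in W$. By (9),
$$
\min\{(n+1)g,\,S\}\le g+(n+1)c .
$$

Step 1 and the hypothesis of (ii) give $ng>nN_{k+1}\ge(n+1)c$, that is, $(n+1)g>g+(n+1)c$. Hence $S\le g+(n+1)c$. $\blacksquare$
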